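# Empirical Bayes Inference from a Fixed Number of Samples for Boltzmann Machines in a Field or in the Spin-Glass Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the external field $H$ and the coupling variance $\gamma/n$ of a fully-connected Boltzmann machine with $n$ spins and unobserved Gaussian couplings. Suppose that $H\ne0$, or that $H=0$ and $\gamma>1$. We prove that the exact empirical Bayes estimator, taken over a compact set containing the true hyperparameters, is then consistent as $n\to\infty$ with a fixed, sufficiently large number of samples. This covers the whole phase of replica-symmetry breaking. In the zero-field paramagnetic phase, we prove that no estimator is consistent with a fixed number of samples. The positive result extends to the Laplace prior and to mismatched symmetric priors with an exponential moment. The proof shows that finitely many multi-overlaps determine the hyperparameters, whichever positive values the random pair overlaps take. It uses two recent theorems on the Sherrington–Kirkpatrick model, due to Aronow and Lopatto and to Lopatto. The required number of samples is not computed.

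## I. Introduction

*Boltzmann machine learning* [1], or the *inverse Ising problem*, asks for the parameters of an Ising model given snapshots of its spins. For the Sherrington–Kirkpatrick (SK) model, two versions have been treated rigorously. Unknown couplings can be learned from polynomially many snapshots, at high temperature [2] and also at low temperature [3]. If the couplings are known up to their scale, one snapshot determines the temperature [4] and the field [5].

Yasuda and Obuchi [6] posed a third version. The couplings are neither known nor estimated, and the hyperparameters of their prior are inferred by the *empirical Bayes method*. They approximated the marginal likelihood by the replica method and the Plefka expansion (see Ref. [7] for a replica calculation with spherical spins). Their algorithm is accurate only near a tuned size of the dataset, and it deteriorates in the spin-glass phase. They attributed both defects to the approximation. However, their argument for the exact method concerns datasets large enough to reveal every coupling.

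There is a reason to doubt the exact method for small datasets. In the spin-glass phase, the overlaps between snapshots remain random as $n\to\infty$. Their distribution depends on the temperature, but finitely many snapshots do not reveal a distribution.

In this study, we prove that the exact method nevertheless succeeds with a *fixed* number of snapshots, in any nonzero field and in the zero-field spin-glass phase, when the hyperparameters range over a compact set. This number depends on neither $n$ nor the desired accuracy. We also prove that no fixed number suffices in the zero-field paramagnetic phase. In this sense, the spin-glass phase is the easier one.

The information is carried by the multi-overlaps. That these are functions of the pair overlaps goes back to Mézard and Virasoro [8], and the representation by branching diffusions was proved for generic mixed models by Auffinger and Jagannath [9]. Our main task is the converse: to show that finitely many of these functions determine $(H,\gamma)$ exactly. To our knowledge, this has not been shown before.

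Section II gives the setting and the results. Section III proves consistency, using estimates derived in Appendices A–C. Section IV treats the paramagnetic phase, and Sec. V lists the remaining problems.

## II. Boltzmann Machine and Main Results

### A. Model and empirical Bayes estimator

For $\mathbf S\in\{-1,+1\}^n$, let
$$
P(\mathbf S\mid H,\mathbf J)=\frac1{Z(H,\mathbf J)}\exp\Big(H\sum_iS_i+\sum_{i<j}J_{ij}S_iS_j\Big).
$$
The couplings are independent centered Gaussian variables of variance $\gamma/n$. We write $\theta=(H,\gamma)$ and $\beta=\sqrt\gamma$.

The couplings are drawn once. Then $N$ data points $\mathcal D=(\mathbf S^{(1)},\dots,\mathbf S^{(N)})$ are drawn independently from this machine, and only $\mathcal D$ is observed. Its law is the evidence
$$
P_\theta(\mathcal D)=\mathbb E_{\mathbf J}\prod_{a=1}^NP(\mathbf S^{(a)}\mid H,\mathbf J).
$$
Fix a compact set $K\subset\mathbb R\times(0,\infty)$. The empirical Bayes estimator $\hat\theta$ is any maximizer over $K$ of $L_{\rm EB}(\theta)=(nN)^{-1}\ln P_\theta(\mathcal D)$.

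### B. Statement of the results

Throughout, $K_0\subset K$ is a compact set of true hyperparameters, contained either in $\{H\ne0\}$ or in $\{H=0,\ \gamma>1\}$.

**Theorem 1.** *There is an integer $N_0=N_0(K,K_0)$ with the following property. Let $N=N(n)$ satisfy $N\ge N_0$ and $\ln N=o(n)$; in particular, $N$ may be fixed. Then, for every $\theta\in K_0$ and $r>0$,*
$$
\lim_{n\to\infty}P_\theta\big(|\hat\theta-\theta|\ge r\big)=0 .
$$

**Theorem 2.** *Let $J_{ij}=\sqrt{\gamma/n}\,\xi_{ij}$, where the $\xi_{ij}$ are i.i.d., symmetric, of unit variance, and have a finite exponential moment. Let the evidence be computed with a possibly different prior of the same kind. Then the conclusion of Theorem 1 holds for $N_0\le N=o(n^{1/4})$.*

**Theorem 3.** *For the Gaussian prior and fixed $N$, no sequence of estimators is consistent at two distinct points of $\{H=0,\ 0<\gamma<1\}$.*

A dataset has entropy at most $nN\ln2$, and there are $n(n-1)/2$ independent couplings. Its mutual information with any one coupling is therefore $O(N/n)$. For fixed $N$, the hyperparameters are thus recovered while nothing is learned about an individual coupling.

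## III. Statistical Mechanical Analysis

### A. Parisi solution

For a distribution function $\zeta$ on $[0,1]$, let $u$ solve
$$
u_t+\frac\gamma2\big(u_{xx}+\zeta(t)u_x^2\big)=0,\qquad u(1,x)=\ln2\cosh x,
$$
and put $\mathcal P(\zeta)=u(0,H)-\frac\gamma2\int_0^1t\zeta(t)\,dt$. With a Brownian motion $W$, define
$$
dX_t=\gamma\zeta(t)m_t\,dt+\beta\,dW_t,\qquad X_0=H,\qquad m_t=u_x(t,X_t).
\tag{1}
$$
Then $m$ is a martingale, with $dm_t=\beta u_{xx}(t,X_t)\,dW_t$. We write $M=m_0$. The following results are taken from the literature.

**(F1)** [12–14] The functional $\mathcal P$ is continuous in $(H,\gamma,\zeta)$, with the $L^1$ topology for $\zeta$. It has a unique minimizer $\zeta_\theta(t)=\mu_\theta([0,t])$, and $n^{-1}\mathbb E\ln Z\to\mathcal P(\zeta_\theta)$. The function $u$ is even in $x$, with $|u_x|<1$ and $0<u_{xx}\le1$. Its space derivatives of each positive order are continuous and bounded, uniformly in $\zeta$ and in bounded $\gamma$.

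**(F2)** [15, Theorem 2 and Proposition 1] For $\zeta=\zeta_\theta$, we have $\mathbb Em_t^2=t$ on $\operatorname{supp}\mu_\theta$. Moreover, for every distribution function $\tilde\zeta$,
$$
\int_0^1(\tilde\zeta-\zeta)(t)\,(\mathbb Em_t^2-t)\,dt\ge0 .
$$

**(F3)** [10, Theorem 1.2 and Corollary 1.4] Under $P_\theta$, the overlaps $R_{ab}=n^{-1}\mathbf S^{(a)}\cdot\mathbf S^{(b)}$, $a\ne b$, converge jointly in law to an array $\varepsilon_a\varepsilon_bU_{ab}$. The $\varepsilon_a$ are signs, equal to $1$ if $H\ne0$. Each $U_{ab}$ has law $\mu_\theta$, and $U_{ab}\ge\min(U_{ac},U_{bc})$ almost surely.

**(F4)** [11, Theorem 1.1] If $H=0$ and $\gamma>1$, then $\operatorname{supp}\mu_\theta=[0,q_\gamma]$ with $q_\gamma>0$, and $\mu_\theta(\{0\})=0$.

By uniqueness and compactness, $\zeta_\theta$ is continuous in $\theta$. The free energies are Lipschitz in $\theta$ uniformly in $n$, so they converge uniformly on $K$. Also, $M=0$ exactly when $H=0$, and (F2) gives $\operatorname{supp}\mu_\theta\subset[M^2,1]$. Unless stated otherwise, $\zeta=\zeta_\theta$.

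### B. Replica bound for multi-overlaps

Let $\mathcal T_k=\{\mathbf t:0\le t_1\le\dots\le t_k\le1\}$. For $k$ data points, relabeled $1,\dots,k$, and $A\subset\{1,\dots,k\}$, define
$$
R_A=\frac1n\sum_i\prod_{a\in A}S_i^{(a)},\qquad
\Phi_A(\theta,\mathbf t)=\mathbb E\prod_{a\in A}m_{t_a},\qquad
\eta(\mathbf t)=\max_{a<b}|R_{ab}-t_a| .
$$
If $\eta(\mathbf t)=0$, we say that the points form a *comb* with heights $\mathbf t$. The function $\Phi_A$ is uniformly $\frac12$-Hölder in $\mathbf t$. It is continuous in $(H,\gamma,\zeta)$, and hence in $\theta$, by Appendix A.

Given $N_0\ge k$, put $L=k\max_K\beta$ and define the discrepancy
$$
D(\theta)=\max\big\{|R_A-\Phi_A(\theta,\mathbf t)|-L\eta(\mathbf t)\big\}.
\tag{2}
$$
The maximum is over $A$, over $\mathbf t\in\mathcal T_k$, and over ordered $k$-tuples of distinct indices among the first $N_0$.

**Proposition 1.** *For fixed $k$, $N_0$ and $\Delta>0$, there is $c>0$ such that $\sup_{\theta\in K}P_\theta(D(\theta)\ge\Delta)\le e^{-cn}$ for all large $n$.*

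We use the Guerra–Talagrand interpolation [12, 16]. A bound of this type for one group of replicas, or two equal groups, appears in Ref. [10, Sec. 3].

*Proof.* Fix $\mathbf t$, $A$, a sign, and $\eta,\Delta'>0$. Let $\mathcal C$ be the set of $k$-tuples with $\eta(\mathbf t)\le\eta$ and $\pm(R_A-\Phi_A)\ge\Delta'$. We may assume that it is nonempty. Let $Z_{\mathcal C}$ be the $k$-replica partition function restricted to $\mathcal C$. We claim that
$$
\frac1n\mathbb E\ln Z_{\mathcal C}\le k\mathcal P(\zeta)-\frac{\Delta'^2}2+\frac{L^2\eta^2}4 .
\tag{3}
$$
By continuity, it suffices to prove this for step functions $\zeta$.

Take a rooted tree with $k$ leaves at height $1$, in which the paths to leaves $a<b$ separate at height $t_a$. Subdivide it so that $\zeta$ has a constant value $\zeta_e$ on each edge $e$. Let $e$ run from height $s_e$ to height $s'_e$, and let $\mathbf 1_e\in\{0,1\}^k$ mark the $k_e$ leaves descending from it.

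The numbers $x_e=\zeta_e/k_e$ are nondecreasing along each path from the root. We can therefore number the edges $1,\dots,E$ so that $x_e$ is nondecreasing and ancestors come first. Put
$$
Q^e=\sum_{f\le e}(s'_f-s_f)\mathbf 1_f\mathbf 1_f^{\mathsf T}.
$$
Then $Q^E$ has unit diagonal, and $Q^E_{ab}=t_a$ for $a<b$. With independent $z_e\sim\mathcal N(0,\gamma(s_e'-s_e))$, set
$$
\Psi_E(\lambda)=\ln\sum_{\mathbf s\in\{\pm1\}^k}\exp\Big(H\sum_as_a+\sum_ez_e\,\mathbf 1_e\cdot\mathbf s+\lambda\prod_{a\in A}s_a\Big),
\qquad
\Psi_{e-1}=\frac1{x_e}\ln\mathbb E_{z_e}e^{x_e\Psi_e}.
$$
For $x_e=0$, the last expression means $\mathbb E_{z_e}\Psi_e$.

Suppose first that $0<x_1<\dots<x_E<1$, and take a Ruelle cascade with these parameters. For its leaves $\nu,\nu'$, let $\nu\wedge\nu'$ be their number of common levels. Introduce independent centered Gaussian fields $\mathbf z_i(\nu)\in\mathbb R^k$ and $y(\nu)$ with covariances $\gamma Q^{\nu\wedge\nu'}$ and $\frac{\gamma n}2\|Q^{\nu\wedge\nu'}\|^2$, in the Frobenius norm. Let $\mathcal H$ be the coupling energy plus an independent Gaussian constant, chosen so that its covariance is $\gamma nR^2/2$. On the tuples with $\eta(\mathbf t)\le\eta$, use the exponent
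$$
\sqrt s\,\Big(\sum_a\mathcal H(\mathbf S^{(a)})+y(\nu)\Big)
+\sum_{i,a}\big(\sqrt{1-s}\,z_{i,a}(\nu)+H\big)S_i^{(a)}+n\lambda R_A .
$$
By Gaussian integration by parts, the $s$-derivative of the mean free energy per site is
$$
\frac\gamma4\,\mathbb E\big\langle\|R-Q^E\|^2-\|R'-Q^{\nu\wedge\nu'}\|^2\big\rangle\le\frac{L^2\eta^2}4 .
$$
Here $R$ is the overlap matrix of one tuple, and $R'$ is that between two independent tuples. We drop the constraint at $s=0$ and apply the cascade recursion [17, Theorem 2.9]. For $\lambda=\pm\Delta'$, this gives
$$
\frac1n\mathbb E\ln Z_{\mathcal C}\le\Psi_0(\lambda)-\lambda\Phi_A-\Delta'^2-\frac\gamma4\sum_ex_e\big(\|Q^e\|^2-\|Q^{e-1}\|^2\big)+\frac{L^2\eta^2}4 .
\tag{4}
$$
By continuity in the $x_e$, Eq. (4) holds for all nondecreasing $x_e\in[0,1]$.

We now evaluate its terms. On the block of leaves descending from $e$, all entries of $Q^{e-1}$ equal $s_e$. The sum in Eq. (4) is therefore
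$$
\sum_e\zeta_ek_e(s_e'^2-s_e^2)=2k\int_0^1t\zeta(t)\,dt .
$$
At $\lambda=0$, backward induction and the Cole–Hopf formula give
$$
\Psi_e(0)=\sum_au\Big(Q^e_{aa},\,H+\sum_{f\le e}z_f(\mathbf 1_f)_a\Big).
$$
Indeed, the $k_e$ terms containing $z_e$ are identical, and $x_ek_e=\zeta_e$. Hence $\Psi_0(0)=ku(0,H)$.

Differentiation in $\lambda$ reweights $z_e$ by $e^{x_e(\Psi_e-\Psi_{e-1})}$. At $\lambda=0$, this weight is $\exp[\zeta_e(u(s'_e,x+z_e)-u(s_e,x))]$, where $x$ is the field at the start of $e$. It produces the transition law of Eq. (1). Thus $\Psi_0'(0)$ is the mean of $\prod_{a\in A}\tanh X_1^{a}$ for the diffusion branching along the tree. Conditioning on the path to leaf $k$ up to height $t_k$ gives $\Psi_0'(0)=\Phi_A$.

Finally, $\Psi''_{e-1}$ is the reweighted mean of $\Psi_e''$ plus $x_e$ times the reweighted variance of $\Psi'_e$. Since $x_e\le1$, the inequality $\Psi_e''+\Psi_e'^2\le1$ propagates from $e=E$ to $e=0$. Hence $\Psi_0(\lambda)\le ku(0,H)+\lambda\Phi_A+\lambda^2/2$, which proves Eq. (3).

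Take $\Delta'=\Delta/2+L\eta$. By Eq. (3) and (F1),
$$
\mathbb E\ln(Z_{\mathcal C}/Z^k)\le-n\Delta^2/8+o(n),
$$
uniformly on $K$. This logarithm is an $O(\sqrt n)$-Lipschitz function of standard Gaussian variables. Gaussian concentration gives $P_\theta(\mathcal C)=\mathbb E[Z_{\mathcal C}/Z^k]\le e^{-cn}$. On restricting $\mathbf t$ and $\eta$ to sufficiently fine finite grids, we cover $\{D(\theta)\ge\Delta\}$ by a bounded number of such events. ∎

### C. Identification from one comb

The following statement is the core of the argument.

**Proposition 2.** *There is $k=k(K,K_0)$ with the following property. Let $\theta\in K_0$ and $\tilde\theta\in K\setminus\{\theta\}$. Let $\mathbf t\in\mathcal T_k$ satisfy $t_1>0$ and $t_1\ge M^2$. Then $\Phi_A(\theta,\mathbf t)\ne\Phi_A(\tilde\theta,\mathbf t)$ for some $A$.*

The difficulty is that $k$ must stay bounded as $\tilde\theta\to\theta$, and as the heights tend to zero. Quantities belonging to $\tilde\theta$ carry a tilde.

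*Proof.* If $\tilde M\ne M$, take $A=\{1\}$. Otherwise $\tilde\gamma\ne\gamma$, by Lemma A2.

If $K_0\subset\{H\ne0\}$, apply Lemma B2 with $\tau=\min_{K_0}M^2>0$.

If $K_0\subset\{H=0\}$, then $\tilde M=0$, so $\tilde H=0$. Take $\tau$ and $k_1$ from Lemma C1, and then take $k_2$ from Lemma B2 for this $\tau$. Among $k=k_1+k_2$ ordered heights, either the first $k_1$ are at most $\tau$ or the last $k_2$ are at least $\tau$. The corresponding lemma applies. ∎

### D. Inference algorithm

Fix $k$ as in Proposition 2, and set $N_0=2^{k+1}$. Write $K_r=\{\tilde\theta\in K:|\tilde\theta-\theta|\ge r\}$.

**Proposition 3.** *For $\theta\in K_0$ and $r,p>0$, there is $\Delta>0$ such that the event*
$$
\mathcal A=\Big\{D(\theta)<\Delta\le\inf_{K_r}D\Big\}
$$
*satisfies $\liminf_nP_\theta(\mathcal A)\ge1-p$.*

*Proof.* We first find a comb in the limiting array of (F3). Among $N_0$ indices, at least $2^k$ have the same sign. Let $t_1$ be the smallest overlap among them. The relation "$a=b$ or $U_{ab}>t_1$" is an equivalence with at least two classes. Choose an index from a smallest class, and discard the rest of that class. The other classes contain at least half of the indices, each having overlap $t_1$ with the chosen one. Repeating the step within their union gives a comb of $k$ points, where we set $t_k=t_{k-1}$.

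By (F2) and (F4), there is $\tau>0$ with $\tau\ge M^2$ such that all these heights are at least $\tau$ with probability at least $1-p$. By Proposition 2 and compactness, there is $\Delta>0$ such that
$$
\max_A|\Phi_A(\tilde\theta,\mathbf t)-\Phi_A(\theta,\mathbf t)|\ge3\Delta\qquad(\tilde\theta\in K_r,\ t_1\ge\tau).
$$
The existence of a tuple and a $\mathbf t$ with $t_1\ge\tau$ and $\eta(\mathbf t)<\Delta/(2L)$ is an open condition on the overlaps. By (F3), it has probability at least $1-p-o(1)$. By Proposition 1, $D(\theta)<\Delta$ with probability $1-o(1)$. When both hold, every $\tilde\theta\in K_r$ satisfies
$$
D(\tilde\theta)\ge3\Delta-D(\theta)-2L\eta(\mathbf t)\ge\Delta.\qquad∎
$$

Consequently, the following procedure is consistent on $K_0$.

> **Algorithm 1.** Compute the multi-overlaps of the first $N_0$ data points. Output a minimizer over $K$ of $D$ in Eq. (2).

The first step takes $O(n)$ operations. The second involves the Parisi solution, but not $n$.

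### E. Consistency of the empirical Bayes estimator

*Proof of Theorem 1.* Cover $K_r$ by $O(n^3N)$ closed cells, in each of which $\gamma$ varies by a factor of at most $1+n^{-2}$ and $H$ varies by at most $(nN)^{-1}$. In each cell, choose a point $\theta_c\in K_r$ with the largest $\gamma$.

Let $\tilde\theta\in K_r$ lie in that cell. Its prior density is at most $(1+n^{-2})^{n^2/4}$ times that of $\theta_c$. For fixed $\mathbf J$, the log-likelihood is $2nN$-Lipschitz in $H$. Hence $P_{\tilde\theta}(\mathcal D)\le e^3P_{\theta_c}(\mathcal D)$.

Since $\mathcal A\subset\{D(\theta_c)\ge\Delta\}$, Proposition 1 gives
$$
\sum_{\mathcal D\in\mathcal A}\ \sup_{\tilde\theta\in K_r}P_{\tilde\theta}(\mathcal D)\le Cn^3Ne^{-cn}.
\tag{5}
$$
If $\hat\theta\in K_r$, then $P_\theta(\mathcal D)\le\sup_{K_r}P_{\tilde\theta}(\mathcal D)$. Therefore
$$
P_\theta(\hat\theta\in K_r)\le P_\theta(\mathcal A^c)+Cn^3Ne^{-cn}\le p+o(1),
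$$
and $p$ is arbitrary. ∎

### F. Laplace and mismatched priors

*Proof of Theorem 2.* We replace the couplings one at a time, as in the universality of the free energy [18]. Fix $\mathcal D$, and let $f(x)$ be its likelihood as a function of one coupling.

The first derivative of $\ln f$ is bounded by $2N$. The higher ones are $-N$ times cumulants of a $\pm1$ variable. Hence $|\ln(f(x)/f(0))|\le2N|x|$ and $|f^{(4)}|\le CN^4f$. For each admissible prior and large $n$, it follows that
$$
\mathbb Ef(J_{ij})=f(0)+\frac\gamma{2n}f''(0)+O(N^4n^{-2})f(0),\qquad\mathbb Ef(J_{ij})\ge\frac{f(0)}2 .
$$
Each replacement thus changes the evidence by a factor $1+O(N^4n^{-2})$. The true, assumed and Gaussian evidences agree within factors $e^{CN^4}$, uniformly in $\mathcal D$ and $\theta\in K$.

The event $\mathcal A$ involves only $N_0$ data points, so its complement has true probability at most $e^{CN_0^4}(p+o(1))$. The bound (5) acquires a factor $e^{CN^4}=e^{o(n)}$. The proof of Theorem 1 now applies. ∎

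## IV. Paramagnetic Phase

*Proof of Theorem 3.* Let $H=0$. Put $c_{ij}=\sum_aS_i^{(a)}S_j^{(a)}$, and let $R$ be the $N\times N$ overlap matrix. A Gaussian shift and Jensen's inequality give
$$
P_\theta(\mathcal D)\ge\exp\Big(\frac\gamma{2n}\sum_{i<j}c_{ij}^2\Big)\big[\mathbb EZ(0,\mathbf J+\gamma\mathbf c/n)\big]^{-N}.
$$
Here $\sum_{i<j}c_{ij}^2=(n^2\|R\|^2-nN^2)/2\ge(n^2N-nN^2)/2$. If $I-\gamma R$ is positive definite, the Hubbard–Stratonovich transformation and $\cosh x\le e^{x^2/2}$ yield
$$
\mathbb EZ(0,\mathbf J+\gamma\mathbf c/n)\le2^ne^{\gamma(n-1)/4-\gamma N/2}\det(I-\gamma R)^{-1/2}.
$$
Hence $P_\theta(\mathcal D)\ge2^{-nN}\det(I-\gamma R)^{N/2}$.

For uniformly distributed $\mathcal D$, we have $R\to I$ in probability. Thus, for $\gamma_1<\gamma_2<1$,
$$
\liminf_n\sum_{\mathcal D}\min\{P_{(0,\gamma_1)}(\mathcal D),P_{(0,\gamma_2)}(\mathcal D)\}\ge(1-\gamma_2)^{N^2/2}>0 .
$$
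No test separates the two laws with vanishing errors. An estimator consistent at both points would give such a test. ∎

## V. Summary and Discussions

We have shown that the exact empirical Bayes method, over a compact set, recovers both hyperparameters from a fixed number of snapshots when $H\ne0$ or $\gamma>1$. There, the need to tune the size of the dataset and the loss of accuracy in the spin-glass phase, both observed in Ref. [6], do not affect the exact method asymptotically. The preprints [10, 11] enter only through (F3) and (F4), and (F4) is needed only at zero field.

Three problems remain. The first is the smallest value of $N_0$. Our proof uses compactness and gives no explicit value, so Algorithm 1 is not yet a practical method. The second is the rate of convergence, for which our approach would need a quantitative form of (F3). The third is the critical point $(H,\gamma)=(0,1)$, which none of our theorems covers.

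## Appendix A: Stability of the Parisi Solution

In the appendices, $c$ and $C$ are positive constants that may depend on $K$, $K_0$ and the orders of derivatives and moments. For a function of one space variable, let
$$
|f|_j=\max_{i\le j}\sup_y|f^{(i)}(y)|,\qquad\|f\|_j=\max_{i\le j}\sup_ye^{2|y|}|f^{(i)}(y)| .
$$
The space derivatives of $u$ are Lipschitz in time. Equations hold for almost every $t$, and Itô's formula applies.

We repeatedly use one linear estimate. Suppose that
$$
f_t+\tfrac12b_2^2f_{yy}+b_1f_y+b_0f+g=0,
$$
where $f$ and the $b_i$ are bounded together with all their space derivatives. Then
$$
\|f(t)\|_j\le C\Big(\|f(T)\|_j+\int_t^T\|g(s)\|_j\,ds\Big),
\tag{A1}
$$
and likewise for $|\cdot|_j$. The constant depends only on $j$ and the bounds on the $b_i$. For $j=0$, this follows from the Feynman–Kac formula, since the displacement of the diffusion has bounded exponential moments. For $j\ge1$, the function $\partial^jf$ solves an equation of the same form, whose source involves $\partial^jg$ and lower derivatives of $f$. Induction completes the proof.

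Apply this to $f=u_{xx}$, for which $b_1=\gamma\zeta u_x$, $b_0=\gamma\zeta u_{xx}\ge0$ and $g=0$. We obtain $\|u_{xx}\|_j\le C$. The Feynman–Kac formula also gives $u_{xx}\ge ce^{-2|x|}$ and $u_x(t,\pm\infty)=\pm1$. Therefore
$$
u_{xx}\asymp1-|u_x|\asymp e^{-2|x|}.
\tag{A2}
$$

We now change variables to remove the drift. Put
$$
B(t)=\gamma\int_t^1\zeta,\qquad y=x+B(t)u_x(t,x),\qquad w(t,y)=u_x(t,x).
$$
As functions of $(t,y)$, define
$$
\alpha=1+Bu_{xx}=\frac1{1-Bw_y}\in[1,1+\gamma],\qquad\kappa=\beta u_{xx}=\beta\alpha w_y,\qquad\sigma=\beta\alpha=\beta+B\kappa .
$$
The chain rule gives $u_{xxx}=\alpha^3w_{yy}$ and $\alpha w_t=u_{xt}+\gamma\zeta u_xu_{xx}$. Hence
$$
w_t+\tfrac12\sigma^2w_{yy}=0,\qquad w(1,y)=\tanh y .
$$
Moreover, $\|w_y\|_j+\|\kappa\|_j\le C$ and $w_y\ge ce^{-2|y|}$. The process $Y_t=X_t+B(t)m_t$ satisfies
$$
dY_t=\sigma(t,Y_t)\,dW_t,\qquad m_t=w(t,Y_t),\qquad dm_t=\kappa_t\,dW_t,\qquad\kappa_t:=\kappa(t,Y_t).
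$$

Consider two triples $(H,\gamma,\zeta)$ and $(\tilde H,\tilde\gamma,\tilde\zeta)$, not necessarily minimizers, driven by the same $W$. Write $\delta f=\tilde f-f$, and set
$$
\epsilon=|\delta\beta|,\qquad d_t=\epsilon+\int_t^1|\delta B|,\qquad d=\epsilon+\|\delta B\|_{L^2}+|\delta M| .
$$

**Lemma A1.** *For all $j$ and $t$,*
$$
\|\delta w(t)\|_j\le Cd_t,\qquad\|\delta\kappa(t,\cdot)\|_j+\|\delta u_x(t)\|_0+|\delta u_x(t)|_j\le C(d_t+|\delta B(t)|),
$$
$$
\mathbb E|\delta Y_t|^4+\mathbb E|\delta m_t|^4\le Cd^4,\qquad\int_0^1\mathbb E(\tilde\kappa_t-\kappa_t)^2dt\le Cd^2 .
$$

*Proof.* We have $\delta\sigma=\tilde\alpha\,\delta\beta+\beta\alpha\tilde\alpha(\tilde w_y\,\delta B+B\,\delta w_y)$ and
$$
\delta w_t+\tfrac12\tilde\sigma^2\delta w_{yy}+\tfrac12(\sigma+\tilde\sigma)w_{yy}\,\delta\sigma=0,\qquad\delta w(1)=0 .
$$
Treat the term in $\delta w_y$ as a drift. The remaining source has norm at most $C(\epsilon+|\delta B|)$, so Eq. (A1) bounds $\delta w$, and hence $\delta\kappa$.

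Next, subtract the two equations $u_x=w(t,x+Bu_x)$ and use $1-Bw_y\ge1/(1+\gamma)$. This bounds $\|\delta u_x\|_0$. The higher derivatives follow from $\partial_x^ju_x=(\alpha\partial_y)^jw$.

Since $Y_0$ is bounded and $w(0,Y_0)=M$, we have $|\delta Y_0|\le Cd$. Also,
$$
|\tilde\sigma(t,\tilde Y_t)-\sigma(t,Y_t)|\le C(d+|\delta B(t)|+|\delta Y_t|).
$$
The Burkholder and Gronwall inequalities bound $\delta Y$, and then $\delta m$. The last integral in the lemma equals $\mathbb E(\delta m_1)^2-(\delta M)^2$. ∎

In particular, $M$ and $\Phi_A$ are continuous in $(H,\gamma,\zeta)$. From now on, both distribution functions are Parisi minimizers.

**Lemma A2.** *If $\theta,\tilde\theta\in K$ and $\tilde M=M$, then $d\le C\epsilon$. If moreover $\epsilon=0$, then $\tilde\theta=\theta$.*

*Proof.* We use a Legendre transform of the type appearing in the martingale formulations of Refs. [19, 20]:
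$$
\psi(t,m)=\sup_x\{xm-u(t,x)\}+\tfrac12B(t)m^2 .
$$
Let $\chi(t,m)$ be $\beta u_{xx}$ expressed as a function of $m=u_x$. Then
$$
\psi_m=y,\qquad\psi_{mm}=\frac1{w_y}=\frac\beta\chi+B,\qquad\psi_t=\frac{\beta\chi}2 .
\tag{A3}
$$
By Eq. (A2), $\chi\asymp\tilde\chi\asymp1-m^2$. All integrands in Itô's formula for $\psi(t,\tilde m_t)$ are therefore bounded, and
$$
\mathbb E\psi(1,\tilde m_1)-\psi(0,M)=\int_0^1\mathbb E\Big[\beta\tilde\kappa_t+\frac B2\tilde\kappa_t^2\Big]dt+G,\qquad
G=\int_0^1\mathbb E\frac{\beta(\delta\chi)^2}{2\chi}(t,\tilde m_t)\,dt .
$$
The same identity holds for $m$ in place of $\tilde m$, without $G$. Subtract the two, exchange the roles of the systems, and add. Since $\psi(1,\cdot)=\tilde\psi(1,\cdot)$, we obtain
$$
G+\tilde G=\delta\beta\int_0^1\mathbb E(\tilde\kappa_t-\kappa_t)\,dt+\frac12\int_0^1\delta B\,g\,dt,\qquad g(t)=\mathbb E(\tilde\kappa_t^2-\kappa_t^2).
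$$
Now add the two variational inequalities in (F2), and use $\mathbb E\tilde m_t^2-\mathbb Em_t^2=\int_0^tg$. This gives $\int\delta(B/\gamma)\,g\,dt\le0$. Since $\delta B=\tilde\gamma\,\delta(B/\gamma)+(B/\gamma)\delta\gamma$, Lemma A1 yields
$$
\frac12\int_0^1\mathbb E\,\delta\chi(t,m_t)^2dt\le\tilde G\le C\epsilon d .
\tag{A4}
$$

Choose a compact interval in $(-1,1)$ that contains $m_t$ with probability at least $1/2$, for all $t$ and $\theta\in K$. On this interval, the inverses of $w$ and $\tilde w$ are bounded and differ by at most $Cd_t$. Thus $|\delta\psi_{mm}|\le Cd_t$ there, and Eq. (A3) gives $|\delta B(t)|\le Cd_t+C|\delta\chi(t,m)|$. Consequently,
$$
\delta B(t)^2\le C\epsilon^2+C\int_t^1(\delta B)^2+C\,\mathbb E\,\delta\chi(t,m_t)^2 .
$$
Gronwall's inequality and Eq. (A4) give $d^2\le C\epsilon^2+C\epsilon d$, so $d\le C\epsilon$.

If $\epsilon=0$, then $\delta B=0$ and $\delta Y_0=0$. Since $H=Y_0-B(0)M$, the fields agree. ∎

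## Appendix B: Combs with Heights Bounded Below

Here $\theta,\tilde\theta\in K$, $\tilde M=M$ and $\epsilon>0$. Constants may also depend on a fixed $\tau>0$.

A change of $\beta$ could be partly hidden by the accompanying change of $\zeta$. We show that this cannot happen on the rare paths with very large fields.

**Lemma B1.** *There is $j_0=j_0(K,\tau)$ such that $\max_{j\le j_0}|\mathbb E\tilde m_t^j-\mathbb Em_t^j|\ge c\epsilon$ for all $t\in[\tau,1]$.*

*Proof.* By Eqs. (1) and (A2), $\tanh^{-1}m_t-\beta W_t$ is bounded. The tail of $\tanh^{-1}m_t$ therefore determines $\gamma t$, so some moment of $m_t$ differs from that of $\tilde m_t$. For any $\epsilon_0>0$, continuity and compactness now prove the claim for $\epsilon\ge\epsilon_0$.

It remains to treat small $\epsilon$. By symmetry, assume $\tilde\beta=\beta+\epsilon$. Put $V_s=\delta Y_s-\epsilon W_s$. Then $|V_0|\le C\epsilon$ and
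$$
dV_s=\rho_s\,dW_s,\qquad\rho_s=\tilde B\tilde\kappa_s-B\kappa_s .
$$
Both $Y-\beta W$ and $\tilde Y-\tilde\beta W$ are bounded. Hence every $y$ between $Y_s$ and $\tilde Y_s$ satisfies $|y|\ge\beta|W_s|-C$. With $p_s=\min(1,e^{-\beta W_s})$, Lemmas A1 and A2 give
$$
|\rho_s|\le Ce^{-2\beta|W_s|}\big(\epsilon+|\delta B(s)|+|V_s|+\epsilon|W_s|\big)\le Cp_s\big(\epsilon+|\delta B(s)|+|V_s|\big).
$$

For $\lambda\ge1$, let $\mathbb E^*$ refer to the measure under which $W_s^*=W_s-\lambda s$ is a Brownian motion. Until $\lambda$ is chosen, constants do not depend on it. We have
$$
\Lambda_t:=\lambda\int_0^tp_s\,ds\le\max_{s\le1}(-W^*_s)+\frac1\beta,
$$
so the exponential moments of $\Lambda_t$ are bounded uniformly in $\lambda$. The drift of $V^2$ is
$$
2\lambda V\rho+\rho^2\le C_1\lambda p\,\big(V^2+\epsilon^2+(\delta B)^2\big).
$$
Hence $\mathbb E^*[e^{-C_1\Lambda_t}V_t^2]\le C\lambda\epsilon^2$. The Cauchy–Schwarz inequality gives
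$$
\mathbb E^*|V_t|\le C\sqrt\lambda\,\epsilon .
\tag{B1}
$$

By Eq. (1), $Y_t=H+B(0)+\beta W_t-U_t$, where
$$
U_t=\gamma\int_0^t\zeta(s)(1-m_s)\,ds+B(t)(1-m_t)\ge0 .
$$
Since $1-m_s\le Cp_s$, we have $\lambda\mathbb E^*U_t\le C\mathbb E^*\Lambda_1+C\lambda e^{-\beta\lambda\tau}\le C$. By Jensen's inequality, $\Omega=e^{-\lambda U_t/\beta}\in(0,1]$ satisfies $\mathbb E^*\Omega\ge c$.

Define the linearization of $\delta m_t$ and a test function by
$$
\dot m=w_y(t,Y_t)\,\delta Y_t+\delta w(t,Y_t),\qquad
h(y)=\frac{\exp[\lambda(y-H-B(0))/\beta-\lambda^2t/2]}{w_y(t,y)} .
$$
Lemmas A1 and A2 give $\mathbb E\dot m^2\le C\epsilon^2$, $\mathbb E|\delta m_t-\dot m|\le C\epsilon^2$ and $|\delta w|\le C\epsilon w_y$. By Girsanov's theorem and Eq. (B1),
$$
\mathbb E[h(Y_t)\dot m]=\mathbb E^*\Big[\Omega\Big(\epsilon W_t+V_t+\frac{\delta w}{w_y}(t,Y_t)\Big)\Big]\ge\epsilon\,(c\lambda-C\sqrt\lambda).
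$$
Fix $\lambda$ so that the right-hand side is at least $3\epsilon$.

The function $h$ grows at most exponentially, and $Y_t$ has Gaussian tails. A smooth cutoff of $h$ outside a fixed large interval therefore changes the left-hand side by at most $\epsilon/2$. After the cutoff, $h$ is a bounded Lipschitz function of $m=w(t,y)\in[-1,1]$, with uniform constants. Bernstein approximation gives a polynomial $f$, of uniformly bounded degree and coefficients, with $\mathbb E[f'(m_t)\dot m]\ge2\epsilon$. Thus, for small $\epsilon$,
$$
\mathbb Ef(\tilde m_t)-\mathbb Ef(m_t)\ge2\epsilon-C\epsilon^2\ge\epsilon.\qquad∎
$$

**Lemma B2.** *There is $k_2=k_2(K,\tau)$ such that, for all $\mathbf t\in\mathcal T_{k_2}$ with $t_1\ge\tau$, some $\delta\Phi_A$ is nonzero.*

*Proof.* Take $k_2=lj_0$, and divide the heights into $l$ consecutive blocks of size $j_0$. The measure $[1+\epsilon^{-2}\mathbb E(\tilde\kappa_s-\kappa_s)^2]\,ds$ has total mass at most $C$. Some block therefore spans an interval of mass at most $C/l$. If $t$ is its first height, every height $t_a$ in it satisfies
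$$
\mathbb E(m_{t_a}-m_t)^2+\mathbb E(\tilde m_{t_a}-\tilde m_t)^2+\epsilon^{-2}\mathbb E(\delta m_{t_a}-\delta m_t)^2\le C/l .
$$
For the product function $F$ on $[-1,1]^j$,
$$
|F(\tilde{\mathbf x})-F(\mathbf x)-F(\tilde{\mathbf y})+F(\mathbf y)|\le C|\delta\mathbf x-\delta\mathbf y|+C|\delta\mathbf y|\big(|\mathbf x-\mathbf y|+|\tilde{\mathbf x}-\tilde{\mathbf y}|\big).
$$
For $A$ within the block, take $\mathbf x=(m_{t_a})_{a\in A}$ and $\mathbf y=(m_t,\dots,m_t)$. The Cauchy–Schwarz inequality gives $|\delta\Phi_A-\delta\mathbb Em_t^{|A|}|\le C\epsilon/\sqrt l$. For large $l$, Lemma B1 completes the proof. ∎

## Appendix C: Combs with Small Heights

At zero field, all the observed overlaps may be arbitrarily small, and they may lie on very different scales. We treat this case by expanding cumulants.

**Lemma C1.** *Let $K_0\subset\{H=0,\gamma>1\}$. There are $\tau>0$ and $k_1$ with the following property. If $\theta\in K_0$, $\tilde\theta=(0,\tilde\gamma)\in K\setminus\{\theta\}$ and $0<t_1\le\dots\le t_{k_1}\le\tau$, then some $\delta\Phi_A$ is nonzero.*

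*Proof.* Here $\tilde M=M=0$, so $d\le C\epsilon$. Constants do not depend on $\tau$.

**Step 1: pointwise stability.** We show that, for some $s_0>0$,
$$
|\delta B(s)|+|\delta\zeta(s)|\le C\epsilon\qquad(0\le s\le s_0).
\tag{C1}
$$
This is trivial if $\epsilon$ is bounded below. The endpoint $q_\gamma$ is positive and lower semicontinuous on $(1,\infty)$. Hence, for small $\epsilon$, both Parisi supports contain a fixed interval $[0,2s_0]$.

On that interval, differentiating $\mathbb Em_s^2=s$ shows that $\omega=u_{xx}(s,X_s)$ satisfies $\mathbb E\omega^2=1/\gamma$. The relation $1/\omega=1/w_y-B$ gives
$$
\tilde\omega-\omega=\omega\tilde\omega\,\delta B(s)+\alpha\tilde\alpha\,[\tilde w_y(s,\tilde Y_s)-w_y(s,Y_s)] .
$$
Multiply by $\omega+\tilde\omega$ and take expectations. The left-hand side and the last term are $O(\epsilon)$, while $\mathbb E[\omega\tilde\omega(\omega+\tilde\omega)]\ge c$. This bounds $\delta B(s)$. Since $X=Y-Bm$, it also gives $\mathbb E|\delta X_s|\le C\epsilon$.

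By Itô's formula, $\frac d{ds}\mathbb E\omega^2=\gamma\,\mathbb E[u_{xxx}^2-2\zeta u_{xx}^3]$. This yields the known identity [11, 13]
$$
\zeta(s)=\frac{\mathbb Eu_{xxx}(s,X_s)^2}{2\,\mathbb Eu_{xx}(s,X_s)^3}.
$$
Lemma A1 now bounds $\delta\zeta$, proving Eq. (C1).

Put $v(s,z)=u_x(s,\beta z)$. It solves
$$
v_s+\tfrac12v_{zz}+\beta\zeta vv_z=0 .
$$
Lemma A1, Eq. (C1), the bound $\|u_{xx}\|_j\le C$ and this equation give, for $s\le s_0$,
$$
|\delta v(s)|_j\le C\epsilon,\qquad|v(s)-v(0)|_j\le Cs,\qquad|\delta v(s)-\delta v(0)|_j\le C\epsilon s .
\tag{C2}
$$

**Step 2: finitely many Taylor coefficients determine $\beta$.** Let $v_j=\partial_z^jv(0,0)$. We show that, for some $j_1$,
$$
\max_{1\le j\le j_1}|\delta v_j|\ge c\epsilon .
\tag{C3}
$$
With the heat semigroup $T_s$ and $s_1\le s_0$, we have
$$
v(s)=T_{s_1-s}v(s_1)+\frac12\int_s^{s_1}\beta\zeta(r)\,\partial_zT_{r-s}[v(r)^2]\,dr .
$$
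Under an imaginary shift of size at most $\sqrt r$, the kernel of $T_r$ has $L^1$ norm at most $e^{1/2}$, and its derivative has $L^1$ norm at most $C/\sqrt r$. Also, $\sqrt{s_1-s}\le\sqrt{s_1-r}+\sqrt{r-s}$.

Consider functions of $(s,z)$ that are holomorphic in $|\operatorname{Im}z|<\sqrt{s_1-s}$ and bounded by $2$. For a small fixed $s_1$, a contour shift shows that the right-hand side above is a contraction of this set. It is also a contraction on the real axis, so its fixed point extends $v$. The fixed point is Lipschitz in $v(s_1)$ and $\beta\zeta$, in the supremum norms. By Eqs. (C1) and (C2), the functions $\delta v(0,\cdot)/\epsilon$ are thus holomorphic and uniformly bounded in a fixed strip.

On the other hand, if $\tilde\beta>\beta$ and $z>0$, then Lemma A1 and Eqs. (A2) and (C1) give
$$
\delta v(0,z)=\delta u_x(0,\tilde\beta z)+\int_{\beta z}^{\tilde\beta z}u_{xx}(0,x)\,dx\ge\epsilon\,(cz-C)\,e^{-2\tilde\beta z}.
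$$
The case $\tilde\beta<\beta$ is symmetric. Hence $|\delta v(0,z_0)|\ge c\epsilon$ at a fixed large $z_0$.

If Eq. (C3) failed for all $j_1$ and $c$, Montel's theorem would give a holomorphic limit that is nonzero at $z_0$ and has a vanishing Taylor series at $0$. This is impossible.

**Step 3: the comb determines these coefficients.** Put $k_1=j_1+1$, and let $\tau\le s_0$. For nonempty $A$, let $t_A=\min_{a\in A}t_a$. Let $\pi_A$ be the product of the $t_a$, $a\in A$, with one largest factor omitted.

For $s\le t_A$, let $\Gamma_A(s,z)$ be the joint cumulant of $(m_{t_a})_{a\in A}$ given $X_s=\beta z$. Then $\Gamma_{\{a\}}=v$. For $|A|\ge2$, the backward equation for the logarithm of the moment generating function gives
$$
\big(\partial_s+\tfrac12\partial_z^2+\beta\zeta v\,\partial_z\big)\Gamma_A+\frac12\sum_{\emptyset\ne A'\subsetneq A}\partial_z\Gamma_{A'}\,\partial_z\Gamma_{A\setminus A'}=0,\qquad\Gamma_A(t_A,\cdot)=0 .
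\tag{C4}
$$
The terminal value vanishes because one of the variables is then deterministic.

We compare $\Gamma_A$ with a sum over trees $\mathsf T$ on the vertex set $A$:
$$
\bar\Gamma_A(s,z)=\sum_{\mathsf T}\ \prod_{\{a,b\}\in\mathsf T}\big(\min(t_a,t_b)-s\big)\prod_{a\in A}\partial_z^{\deg a}v(0,z).
$$
Differentiating in $s$ cuts one edge. Therefore $\bar\Gamma_A$ solves Eq. (C4) with the operator in parentheses replaced by $\partial_s$, and $\bar\Gamma_{\{a\}}=v(0,\cdot)$. We claim that, for every $j$ and $s\le t_A$,
$$
\begin{aligned}
|\Gamma_A|_j+|\bar\Gamma_A|_j&\le C\pi_A,&|\Gamma_A-\bar\Gamma_A|_j&\le C\tau\pi_A,\\
|\delta\Gamma_A|_j+|\delta\bar\Gamma_A|_j&\le C\epsilon\pi_A,&|\delta\Gamma_A-\delta\bar\Gamma_A|_j&\le C\epsilon\tau\pi_A .
\end{aligned}
\tag{C5}
$$
For singletons this is Eq. (C2). For larger $A$, use induction and the inequality $t_A\pi_{A'}\pi_{A\setminus A'}\le\pi_A$.

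The source in Eq. (C4) is $O(\pi_A/t_A)$ and acts for a time at most $t_A$. The equation for $\delta\Gamma_A$ has source $O(\epsilon\pi_A/t_A)$, by the product rule and Eqs. (C1) and (C2). Thus Eq. (A1) gives the left column for $\Gamma_A$, and direct integration gives it for $\bar\Gamma_A$.

Next, $\Gamma_A-\bar\Gamma_A$ is the integral over $[s,t_A]$ of two terms. The first is $(\frac12\partial_z^2+\beta\zeta v\partial_z)\Gamma_A=O(\pi_A)$. The second is the difference of the two quadratic sums, which is $O(\tau\pi_A/t_A)$ by induction. Applying $\delta$ multiplies both bounds by $C\epsilon$, again by the product rule. This gives the right column.

Suppose now that every $\delta\Phi_A$ vanishes. Then every $\delta\Gamma_A(0,0)$ vanishes, so Eq. (C5) gives
$$
|\delta\bar\Gamma_A(0,0)|/\pi_A\le C\epsilon\tau .
\tag{C6}
$$
Take $A=\{1,\dots,j+1\}$, and root each tree at $j+1$. The edge from $a$ to its parent has weight at most $t_a$. The product of the edge weights is therefore at most $\pi_A$, with equality for the star centered at $j+1$.

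It follows that $\bar\Gamma_A(0,0)/\pi_A$ equals $v_1^2$ for $j=1$. For $j\ge2$, only stars contain $v_j$, and
$$
\bar\Gamma_A(0,0)/\pi_A=\vartheta\,v_jv_1^j+F_j(v_1,\dots,v_{j-1}),\qquad1\le\vartheta\le j+1 .
$$
Here $F_j$ is a polynomial with bounded coefficients. Both $\vartheta$ and $F_j$ depend only on $\mathbf t$, so they are the same for the two systems.

Since $v_1,\tilde v_1\ge c$, Eq. (C6) gives $|\delta v_j|\le C\epsilon\tau$ successively for $j=1,\dots,j_1$. For sufficiently small $\tau$, this contradicts Eq. (C3). ∎
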